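# Generic Identification from One Indicator and One Population: A Complete Graphical Criterion for Latent Variable Models with Enough Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent-to-observed (L2O) transformation lets graphical identification criteria be applied to linear models with latent variables. It yields sufficient conditions only. We give a nonparametric counterpart and prove that it is complete. The variables are categorical and follow an acyclic directed mixed graph. Each latent variable has one pure scaling indicator, whose error matrix is unknown and invertible, and whose most likely value is the true one. The data come from a single population.

Call a latent variable *restorable* if its L2O transformation creates a new densely connected pair of nodes. This can be tested in polynomial time. We show that an error matrix is generically identified exactly when its variable is restorable. A causal effect is generically identified exactly when its outcomes and relevant treatments are observed or restorable, and do-calculus identifies it after the remaining latent variables have been transformed.

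Necessity holds for all numbers of categories. Sufficiency means uniqueness among all models with the given diagram. We prove it (i) for every graph, when the descendants of restorable variables have sufficiently many more categories than those variables; (ii) for a common number of categories that is a large multiple of the number of latent variables, when each child of a latent variable has an unconfounded parent; and (iii) for every DAG with a common number $k\ge3$ of categories. Some condition on the numbers of categories is unavoidable.

## 1 INTRODUCTION

Causal diagrams are drawn over quantities such as exposure, disease status or ability. Data sets contain questionnaire answers, diagnostic codes and test results. When the diagram's variables are recorded exactly, do-calculus settles which causal effects are identified (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). When they are recorded with unknown error, researchers have to rely on a collection of sufficient conditions.

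For linear structural equation models (SEMs), Bollen (1996) substitutes a scaling indicator for each latent variable and looks for instruments among the other variables of the model. Ankan et al. (2023) turned this substitution into an operation on the diagram, with the aim of opening the graphical identification literature to latent variable models. A central attraction of their approach is that the information about measurement error comes from the model itself. Their work leads to two questions. Does the idea survive without linearity? And can a transformation of the diagram find *everything* that is identified?

The nonparametric results in the literature concern particular configurations. Three conditionally independent measurements identify a latent variable under rank conditions (Kruskal, 1977; Hu, 2008; Allman et al., 2009; see Guo et al., 2026, for several latent variables). Allman et al. (2015) analyze small networks with a hidden node. Effect restoration and proximal inference use a known error mechanism or two proxies (Kuroki and Pearl, 2014; Miao et al., 2018), and Shpitser et al. (2023) build proximal steps into a sound identification algorithm. Vollmer et al. (2026) treat one proxy of a confounder under assumptions on its error mechanism. Hui and Walter (1980) use several populations with common error rates, and Finkelstein et al. (2021) derive bounds. None of these gives a necessary and sufficient condition for general diagrams.

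The main difficulty is that the evidence about one latent variable is read off other variables, which may be mismeasured too. Moreover, this evidence may consist only of Verma constraints, to which the uniqueness theorems for tensor decompositions do not apply. Our contributions are as follows.

- We define an L2O transformation for categorical SEMs and a polynomial-time test for *restorability* (Section 3).
- We prove that the error matrices of all restorable variables are generically identified from one population, under any one of three conditions on the numbers of categories and the graph (Section 4). The proof uses a rescaling symmetry to turn global uniqueness into a linear problem.
- We prove that the other error matrices are generically unidentified. Under the same conditions, L2O transformation followed by do-calculus is therefore complete for causal effects (Section 5).
- We give examples, including one without any conditional independence, and lower bounds on the numbers of categories (Section 6).

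## 2 BACKGROUND

### 2.1 Basic Terminology

Let $G$ be an acyclic directed mixed graph (ADMG) whose nodes $V=\{1,\dots,n\}$ are numbered in a topological order. Nodes joined by $\leftrightarrow$ are *spouses*. A nonempty set is *connected* if it is connected by bi-directed arrows inside the set. The *districts* of a set are its maximal connected subsets.

**Heads and parameterizing sets.** For $S\subseteq V$ put
$$S^+=S\cup \mathrm{pa}(S),\qquad H(S)=S\setminus \mathrm{pa}(S),\qquad I(S)=\{A: H(S)\subseteq A\subseteq S^+\}.$$
The elements of $H(S)$ are the *heads* of $S$. If $A\in I(S)$, then $\max A=\max S$. Let $\mathcal A(G)$ be the union of $I(C)$ over all connected sets $C$. These are the parameterizing sets of Evans (2018). Two nodes $a,b$ are *densely connected* if $\{a,b\}\in\mathcal A(G)$ (Shpitser et al., 2018; Evans, 2021). We write $\langle t\rangle$ for the largest connected set whose only head is $t$.

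**Reductions.** A *sum step* removes a head from a set $R$. A *split step* replaces $R$ by one of its districts. A set is *reachable* if such steps lead to it from $V$, and *intrinsic* if it is also connected.

The *reduction for* a set $A$ starts at $V$. It sums heads outside $A$ and splits to the district containing $\max A$, for as long as possible. It ends in a connected set $S$ with $H(S)\subseteq A$. Every connected set that contains $\max A$ and has its heads in $A$ survives each step. Hence $A\in\mathcal A(G)$ if and only if $A\subseteq S^+$, which is a polynomial-time test.

### 2.2 Structural Equation Models

Variable $u$ has $k_u\ge2$ categories. Each bi-directed arrow stands for an independent hidden variable with finitely many states. Each variable has an arbitrary conditional probability table given its parents and its adjacent hidden variables. We write $p$ for the distribution of $V$.

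A set $L\subseteq V$ is *latent*. In place of $l\in L$ we record its *scaling indicator*, which takes value $i$ with probability $K_l(i,j)$ when $l$ has value $j$. These indicators are independent given all other variables, have no effects, and are not drawn in $G$. The square matrix $K_l$ is unknown. We assume that it is invertible and that each diagonal entry is the strict maximum of its column. This fixes the labels of the categories, just as a unit loading fixes a scale. Any further indicators, pure or not, are ordinary nodes of $G$. The observed distribution is $\big(\bigotimes_{l\in L}K_l\big)p$.

The parameters are the probability tables and the error matrices. The hidden variables have at least as many states as Lemma 1 requires. A quantity is *generically identified* if, for Lebesgue-almost all parameters, it has the same value in every model with diagram $G$ and the same observed distribution. It is *generically unidentified* if, for almost all parameters, it takes infinitely many values among those models.

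### 2.3 Factor Systems

Fix a positive product distribution $\pi$, and let $E_u$ denote averaging over $x_u$ under $\pi_u$. A function $f$ is *centered in $u$* if $E_uf=0$. The functions $Z_S=P(x_S\mid do(x_{V\setminus S}))/\pi_S(x_S)$ have three properties (Tian and Pearl, 2002):

1. $Z_\emptyset=1$, and $Z_S$ depends only on $x_{S^+}$.
2. $E_hZ_S=Z_{S\setminus h}$ for every head $h$ of $S$.
3. $Z_S=\prod_D Z_D$, where $D$ runs over the districts of $S$.

We call any real family with these properties a *factor system* of $G$, and $p=\pi Z_V$ its distribution. Let $\mathcal N(G)$ be the complex Zariski closure of the set of these distributions. It does not depend on $\pi$. It is the variety of the nested Markov model (Evans, 2018; Richardson et al., 2023).

If $p$ is positive, it determines $Z_R$ for every reachable $R$. Indeed, put $m_u=Z_{R\cap\{1,\dots,u\}}$, with $m_0=1$. For $R=V$ these functions are margins of $p/\pi$. Summing $h$ and splitting to $D$ act on them by
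$$m_u\mapsto E_hm_u\qquad\text{and}\qquad m_u\mapsto\prod_{w\in D,\ w\le u}\frac{m_w}{m_{w-1}}.\tag{1}$$

For connected $C$, let $\mathcal E_C$ be the space of functions of $x_{C^+}$ that are centered in every head of $C$. The next two lemmas recast results of Evans (2018) and Evans and Richardson (2019). Appendix A proves them in the form needed here.

**Lemma 1.** *Factor systems correspond bijectively to families $\kappa=(\kappa_C)\in\bigoplus_C\mathcal E_C$ through*
$$Z_S=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}\kappa_C,\tag{2}$$
*where $\mathcal C$ runs over all collections of disjoint connected subsets of $S$. If the hidden variables have enough states, every $\kappa$ near $0$ comes from an SEM.*

The polynomial map from probability tables to $\kappa$ is therefore a submersion almost everywhere. So almost all SEMs avoid any given proper subvariety, and every factor system close to theirs also comes from an SEM.

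**Lemma 2.** *The functions $\vartheta_C=\prod_{h\in H(C)}(1-E_h)Z_C\in\mathcal E_C$ are polynomial coordinates on the set of factor systems. The distribution $p$ is a polynomial in the coordinates with $C$ intrinsic. Conversely, those coordinates are rational functions of $p$, defined at every positive $p\in\mathcal N(G)$. If $G'$ is obtained by adding arrows to $G$, then $\mathcal N(G')=\mathcal N(G)$ if and only if $\mathcal A(G')=\mathcal A(G)$.*

## 3 A NONPARAMETRIC L2O TRANSFORMATION

When an indicator stands in for $l$, its error enters the equation of every child of $l$. In the linear transformation of Ankan et al. (2023), this appears as an arrow from that error to a child. We apply the idea to all children at once.

**Definition 1 (L2O transformation).** The graph $G^l$ is obtained from $G$ by joining every two members of $\{l\}\cup \mathrm{ch}(l)$ by a bi-directed arrow. For $F\subseteq L$, the graph $G^F$ is obtained by doing this for every $l\in F$.

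**Lemma 3.** *Let $K$ be a positive stochastic matrix acting on $x_l$, and let $Z$ be a factor system of $G$. Then $Z'_S=K(\pi_lZ_S)/K\pi_l$ is a factor system of $G^l$, with $\pi_l$ replaced by $K\pi_l$. Its distribution is $Kp$.*

*Proof.* The operator commutes with $E_u$ for $u\ne l$ and with multiplication by functions free of $x_l$. It fixes constants and preserves the average over $x_l$. This gives properties 1 and 2. At most one $G^l$-district $D$ of $S$ has $l\in D^+$, which gives property 3. ∎

**Definition 2 (Restorability).** A latent variable $l$ is *restorable* if some pair of nodes is densely connected in $G^l$ but not in $G$. From now on, $F$ is the set of latent variables that are not restorable.

By Section 2.1, $F$ can be computed in polynomial time. In a DAG, the members of $F$ are the latent variables that are removable in the sense of Mokhtarian et al. (2021).

**Definition 3 (Witness and pivot).** A *witness* for $l$ is a triple $(A,C_1,C_2)$ such that $C_1$ and $C_2$ are the two districts of $C_1\cup C_2$ and
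$$A\in I(C_1\cup C_2)\setminus\mathcal A(G),\qquad d:=\max A\in C_1,\qquad l\in C_1^+\cap C_2^+.$$
A *pivot* of the witness is a proper descendant $c\in C_1\cup C_2$ of $l$ with three properties:

- The arrow $l\to c$ is present, or adding it does not change $\mathcal A(G)$.
- Either $c\in C_2$ is a child of $l$, or $l\in C_2$ and $c\in A\cup\mathrm{pa}(\langle d\rangle)$.
- If $c=d$, then $c$ is a child of $l$.

**Lemma 4.** *The following are equivalent: (a) $l$ is restorable; (b) $\mathcal A(G^l)\neq\mathcal A(G)$; (c) $l$ has a witness; (d) $l$ has a witness with a pivot.*

The proof is in Appendix B. By Lemmas 2–4, $\mathcal N(G)$ is invariant under positive stochastic matrices acting on any $l\in F$. By Zariski density, it is then invariant under all matrices with unit column sums acting on $l$.

## 4 RESTORABLE VARIABLES ARE IDENTIFIED FROM ONE POPULATION

For restorable $l$, let $r_l=\sum k_w(k_w-1)$, summed over the restorable $w\le l$. This is the number of unknown error probabilities of those variables. We consider three conditions.

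- **(C1)** For every restorable $l$, every proper descendant of $l$ has at least $r_l+3$ categories. It is enough that one pivot for each $l$ has this many.
- **(C2)** All variables have $k\ge10^4|L|$ categories, and every child of a latent variable has a parent without spouses. That parent may be the latent variable itself.
- **(C3)** $G$ is a DAG, and all variables have the same number $k\ge3$ of categories.

**Theorem 1.** *(a) If $l$ is not restorable, then $K_l$ is generically unidentified, whatever the numbers of categories. (b) If (C1), (C2) or (C3) holds, then $K_l$ is generically identified for every restorable $l$.*

Part (a) is proved in Section 5, and the case (C3) in Appendix D. This section treats (C1) and (C2).

Suppose a second model, with error matrices $K'_w$, has the same observed distribution. Its distribution on $V$ is $gp$, where $g_w=K_w'^{-1}K_w$ has unit column sums. Thus $gp\in\mathcal N(G)$. This remains true if we drop the factors $g_w$ with $w\in F$, and any factors that are permutation matrices. If $g_l$ is a permutation matrix, our labelling convention forces $K_l'=K_l$. Going through the restorable variables from last to first, it therefore suffices to prove the following.

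**Proposition 1.** *Assume (C1) or (C2), and let $l$ be restorable. Let $\Gamma$ be the group of tuples $(g_w)$ of invertible complex matrices with unit column sums, indexed by the restorable $w\le l$. For generic $p\in\mathcal N(G)$, if $g\in\Gamma$ and $gp\in\mathcal N(G)$, then $g_l$ is a permutation matrix.*

Write $k=k_l$ and $r=r_l$. The Lie algebra $\mathfrak g$ of $\Gamma$ has dimension $r$.

### 4.1 A Rescaling Symmetry

Let $c$ be a pivot, and name its categories $0,1,\dots,m,*$, so that $m=k_c-2$. The *slice* $p_t$ is the restriction of $p$ to $x_c=t$. Let $p_{<c}$ be the margin of the variables before $c$. We discard slice $*$ and keep
$$y=(p_{<c},p_0,p_1,\dots,p_m),\qquad y_t=(p_{<c},p_0,p_t)\quad(1\le t\le m).$$
Let $\mathcal Y$ and $\mathcal Y_2$ be the closures of the images of $\mathcal N(G)$ under $p\mapsto y$ and $p\mapsto y_t$. Both are irreducible, and $\mathcal Y_2$ does not depend on $t$. Both maps commute with $\Gamma$, because $c>l$.

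*These varieties are invariant under multiplying a single slice by a function $\lambda(x_l)$.* To see this, add the arrow $l\to c$, which does not change $\mathcal N(G)$. In an SEM, multiply the conditional probability of $c=t$ by $\lambda(x_l)\in(0,1)$, and give the lost probability to category $*$. This rescales $p_t$ and leaves the rest of $y$ unchanged. The general statement follows by Zariski density.

Let $N_t$ be the ambient space of $\mathcal Y_2$ modulo its tangent space at $y_t$. For a $k\times k$ matrix $M$ acting on $x_l$, and for $\xi\in\mathfrak g$, define
$$B_t(M)=[(0,0,Mp_t)]\in N_t,\qquad R_t(\xi)=[\xi y_t]\in N_t.$$
By the symmetry, $B_t$ vanishes on diagonal matrices. Rescaling slice $t$ by a nowhere vanishing $\lambda$ identifies the spaces $N_t$ at the two points. It replaces $B_t(M)$ by
$$B_t(\lambda^{-1}M\lambda)=\sum_{i\ne j}\frac{\lambda_j}{\lambda_i}M_{ij}B_t(e_{ij}),\tag{3}$$
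where the $e_{ij}$ are the matrix units.

The witness enters through the next lemma, which is proved in Appendix C.

**Lemma 5.** *Let $l$ be restorable.*

*(a) Whatever the numbers of categories, $\mathcal N(G)$ is not invariant under all stochastic matrices acting on $l$.*

*(b) At generic $y$, $B_t(e_{ij})\ne0$ for all $i\neq j$.*

*(c) Under (C2), $B_t$ has rank at least $k^2/50$ at generic $y$.*

### 4.2 Global Uniqueness as a Linear Problem

Tangent spaces are an established tool for proving uniqueness of tensor decompositions (Chiantini and Ottaviani, 2012). Here the rescaling symmetry supplies the tangent vectors.

Let $\mathcal Z$ be the closure of $\Gamma\mathcal Y$. Apply generic smoothness to the equivariant map $\Gamma\times\mathcal Y\to\mathcal Z$. It shows that a generic $y\in\mathcal Y$ is a smooth point of $\mathcal Z$, with
$$T_y\mathcal Z=T_y\mathcal Y+\mathfrak gy.$$

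Now let $gy\in\mathcal Y$. We make no genericity assumption about $gy$. Take a diagonal matrix $D$ and a set $J\subseteq\{1,\dots,m\}$. Rescale the slices of $gy$ indexed by $J$ by $\exp(sD)$, and then apply $g^{-1}$. This gives a curve in $\mathcal Z$ through $y$. Its velocity is $Mp_t$ in the slices $t\in J$ and zero elsewhere, where $M=g_l^{-1}Dg_l$. Hence, for every $J$, there is a $\xi\in\mathfrak g$ with
$$R_t(\xi)=B_t(M)\ \text{ for } t\in J,\qquad R_t(\xi)=0\ \text{ for } t\notin J.\tag{4}$$

We will show that, at generic $y$, only diagonal matrices $M$ have this property. Then $g_l$ normalizes the diagonal matrices. Since its column sums are one, it is a permutation matrix.

We repeatedly use the following fact. The generic dimension of a space defined from the maps $B_t$ and $R_t$ does not change when the slices, or the categories of $l$, are permuted.

### 4.3 Proof of Proposition 1 under (C1)

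Here $m\ge r+1$. The dimension of $\bigcap_{t\in J}\ker R_t$ depends only on $|J|$ and starts at $r$. So it is the same for sizes $j$ and $j+1$, for some $j\le r$. Consequently, a $\xi$ killed by all but one of the maps $R_t$ is killed by all of them. Taking $J=\{t\}$ in (4) gives $B_t(M)=0$ for every $t$.

It remains to show that $\bigcap_t\ker B_t$ generically consists of the diagonal matrices. By semicontinuity, it is enough to find one point where this holds. The functions $\lambda_j/\lambda_i$ with $i\neq j$ are linearly independent. So by Lemma 5(b), for any non-diagonal $M$, the expression (3) is nonzero for some $\lambda$. We can thus rescale the slices one after another so that each lowers the dimension of the intersection, until only diagonal matrices remain. There are enough slices, since $m\ge k(k-1)$. ∎

### 4.4 Proof of Proposition 1 under (C2)

Now there are only $k-2$ slices, against about $|L|k^2$ unknowns. We show that, after an initial stage, each slice removes a fixed fraction of the remaining ambiguity.

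Put $A_t(\xi)=R_t(\xi)-B_t(\xi_l)$. Rescaling slice $t$ does not change $A_t$, because $\lambda$ commutes with $\xi_w$ for $w\ne l$. Define
$$\mathcal K_J=\bigcap_{t\in J}\ker A_t,$$
$$\mathcal M_J=\{M\text{ with zero diagonal}:\ \text{there is a }\xi\text{ with }B_t(M)=A_t(\xi)\text{ for all }t\in J\}.$$

**Claim.** *If $|J|\ge100|L|$ and $t\notin J$, then generically $\dim\mathcal M_{J\cup t}\le(1-\frac1{200})\dim\mathcal M_J$.*

The successive drops in $\dim\mathcal K_J$ are non-increasing, and they sum to at most $r\le|L|k^2$. Hence $\dim A_t(\mathcal K_J)\le k^2/100$. Let $b_{ij}$ be the image of $B_t(e_{ij})$ in $N_t/A_t(\mathcal K_J)$. By Lemma 5(c), these vectors span a space of dimension at least $k^2/100$.

The ranks of their subfamilies are invariant under permuting the categories of $l$, and these permutations act transitively on the pairs $i\ne j$. Averaging over the permuted copies of one basis gives
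$$\operatorname{rank}\{b_{ij}:(i,j)\in P\}\ge|P|/100\qquad\text{for every set }P\text{ of pairs}.\tag{5}$$

For $M\in\mathcal M_J$, choose a corresponding $\xi(M)$ depending linearly on $M$. After slice $t$ is rescaled by $\lambda$, the space $\mathcal M_{J\cup t}$ is the kernel of
$$\mathcal M_J\ni M\ \mapsto\ \sum_{i\ne j}\frac{\lambda_j}{\lambda_i}M_{ij}b_{ij}-[A_t(\xi(M))].\tag{6}$$

Let $\mu=\dim\mathcal M_J$. The projection of $\mathcal M_J$ to one of the two triangles of the matrix has dimension at least $\mu/2$. Reversing the order of the categories if necessary, let it be the triangle $i<j$. Set $\lambda_j=\tau^{2^j}$. Entry $(i,j)$ then has weight $2^j-2^i$, and on this triangle the weights are positive and distinct.

By Gaussian elimination, $\mathcal M_J$ contains at least $\mu/2$ matrices whose nonzero entries of highest weight lie at distinct positions of the triangle. Divide their images under (6) by the corresponding powers of $\tau$ and let $\tau\to\infty$. The limits are nonzero multiples of the $b_{ij}$ at those positions. By (5), the map (6) has rank at least $\mu/200$ for generic $\lambda$. A generic rescaling of a generic point is generic, so the claim follows.

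Since $\dim\mathcal M_J<k^2$, we obtain $\mathcal M_J=0$ once $|J|\ge100|L|+400\ln k$. For $k\ge10^4|L|$ there are two disjoint sets $J,J'$ of this size. Take $\xi$ from (4) for the set $J$. On $J'$ we have $B_t(-\xi_l)=A_t(\xi)$, so $\xi_l$ is diagonal. On $J$ we then have $B_t(M)=A_t(\xi)$, so $M$ is diagonal. ∎

## 5 L2O TRANSFORMATION FOLLOWED BY DO-CALCULUS IS COMPLETE

Consider $q=P(x_Y\mid do(x_T))$ for disjoint sets $T,Y\subseteq V$. We assume that every member of $T$ has a directed path to $Y$ avoiding the rest of $T$. Other treatments are irrelevant and can be dropped. Let $Y^*$ consist of $Y$ and its ancestors in $G-T$. Then
$$q=\pi_Y\,E_{Y^*\setminus Y}Z_{Y^*}.$$
Without latent variables, do-calculus identifies $q$ exactly when every district of $Y^*$ is intrinsic (Huang and Valtorta, 2006; Shpitser and Pearl, 2006).

**Theorem 2.** *Consider the following conditions, which can be checked in polynomial time.*

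1. *$F\cap(T\cup Y)=\emptyset$.*
2. *In $G^F$, every district of $Y^*$ is intrinsic.*

*If either fails, then $q$ is generically unidentified, whatever the numbers of categories. If both hold, and (C1), (C2) or (C3) holds, then $q$ is generically identified.*

*Proof of sufficiency.* By Theorem 1(b), the observed distribution determines $p_{V\setminus F}$. Average the factor system over $x_F$. By Lemma 3, the result is a factor system of $G^F$ with the known positive distribution $p_{V\setminus F}\otimes\pi_F$. By condition 1, it has the same $q$. By condition 2 and (1), its distribution determines $q$. ∎

*Proof of Theorem 1(a).* Let $l\in F$, and let $g_s=(1-s)I+s\pi_l\mathbf 1^\top$ act on $x_l$. Then $g_sp\in\mathcal N(G)$. For almost all parameters and all small $s$, Lemmas 1 and 2 show that $g_sp$ comes from an SEM. Also, $K_lg_s^{-1}$ is then a valid error matrix. These models all have the same observed distribution. ∎

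*Proof of necessity in Theorem 2.* Choose $\pi$ with $\pi_u(1)=1/2$ for every $u$. Let $\chi_u$ equal $1$ on category 1 and $-1$ elsewhere, and put $\chi_A=\prod_{u\in A}\chi_u$. Each $\chi_u$ is centered and has square one.

If the polynomial $q$ involves a non-intrinsic coordinate $\vartheta_C$, it is generically unidentified by Lemmas 1 and 2. Otherwise $q=\tilde q(p)$ for a rational function $\tilde q$ defined at the positive points of $\mathcal N(G)$. If $\tilde q(g_sp)$ depends on $s$ for some $l\in F$, then $q$ is generically unidentified by the preceding proof. So we may assume the following, and must derive conditions 1 and 2:

($*$) On factor systems of $G$ with positive $p$, we have $q=\tilde q(p)$. Moreover, $\tilde q(p)$ is unchanged when $Z_V$ is averaged over $x_l$, for any $l\in F$.

*Condition 1.* If $l\in F\cap Y$, setting $\kappa_{\{l\}}=s\chi_l$ changes $q$ but not $E_lZ_V$. If $l\in F\cap T$, take a path $l=w_0\to\dots\to w_j\in Y$ avoiding the rest of $T$, and set $\kappa_{\{w_i\}}=s_i\chi_{w_{i-1}}\chi_{w_i}$. Changing the sign of $s_1$ changes $q$ but not $E_lZ_V$. Both cases contradict ($*$).

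*A test direction.* Choose a child $u'\in Y^*$ for each $u\in Y^*\setminus Y$. For $D\subseteq Y^*$, let $A(D)$ consist of $D\cap Y$ and those $u\in Y^*\setminus Y$ for which exactly one of $u,u'$ lies in $D$. Then $A(D)\in I(D)$. The product of the functions $\chi_{A(D)}$ over any partition of $Y^*$ is $\chi_Y$.

Consider a graph with the same directed arrows as $G$, in which a district $D$ of $Y^*$ is not intrinsic. Take a factor system with
$$Z_{D'}=1+s\chi_{A(D')}\quad\text{for every other district } D' \text{ of } Y^*.\tag{7}$$
Moving only $\vartheta_D$, in the direction $\chi_{A(D)}$, leaves $p$ fixed. The rate of change of $q$ is a polynomial in $s$ with leading coefficient $\pi_Y\chi_Y$. So it is nonzero for small $s\neq0$.

*Condition 2.* Pass from $G$ to $G^F$ by adding one arrow at a time. Treat the variables $l\in F$ in turn, and begin with $l\leftrightarrow l'$ when $l\in Y^*$. We show that each graph in this sequence has variety $\mathcal N(G)$, and that all its districts of $Y^*$ are intrinsic. For $G$ this follows from ($*$) and the test direction, with $\kappa_{D'}=s\chi_{A(D')}$.

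Suppose the assertion holds for $G_0$, and let $G_1$ have one more arrow, added for $l$. Then ($*$) holds for $G_0$. The variety $\mathcal N(G_0)=\mathcal N(G)$ is invariant under stochastic matrices acting on $l$. Lemmas 5(a) and 4 therefore give $\mathcal A(G_1)=\mathcal A(G_0)$, so the variety is unchanged.

Assume that some $G_1$-district $D$ of $Y^*$ is not intrinsic in $G_1$. At most one such district fails to be $G_0$-connected, and we take it as $D$ if it is non-intrinsic. Every other district $D'$ contains a $G_0$-connected set $C$ with $A(D')\in I(C)$:

- If $D'$ is $G_0$-connected, take $C=D'$.
- Otherwise $D'$ is intrinsic in $G_1$. Since $\mathcal A(G_1)=\mathcal A(G_0)$, some $G_0$-connected $C$ has $A(D')\in I(C)$. It survives every step from $V$ to $D'$, because it contains $\max D'$ and its heads lie in $D'^+$. So $C\subseteq D'$.

Setting $\kappa_C=s\chi_{A(D')}$ for these sets gives a factor system $Z^0$ of $G_0$ satisfying (7). It does not depend on $x_l$, since $l$ and $l'$ share a $G_1$-district whenever $l\in Y^*$.

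Let $\Delta=q-\tilde q(p)$ on the factor systems of $G_1$. The test direction $\delta\kappa$ at $Z^0$ has $\delta p=0$ and $\delta q\ne0$. By (2), $\delta Z_S=\sum_{C\subseteq S}\delta\kappa_CZ^0_{S\setminus C}$. Hence the direction $E_l\delta\kappa$ also has $\delta p=0$, and by condition 1 it has the same $\delta q$. So $\Delta$ has a nonzero derivative along some product $f\in\mathcal E_C$ of univariate functions that does not involve $x_l$. Here $C$ is $G_1$-connected. It is not $G_0$-connected, because $\Delta$ vanishes on the factor systems of $G_0$.

Thus $C$ has two $G_0$-districts $C_1,C_2$, with $l\in C_1^+\cap C_2^+$. We can write $f=f_1f_2$ with $f_i$ free of $x_l$ and $\chi_lf_i\in\mathcal E_{C_i}$. Indeed, if $u\ne l$ is a head of one district but not of $C$, give $\chi_u$ to that district, and give $\chi_u$ times the $u$-factor of $f$ to the other.

Add $\varepsilon\chi_lf_i$ to $\kappa_{C_i}$ for $i=1,2$. The result is a factor system of $G_0$, so it has $\Delta=0$. By (2), its average over $x_l$ is $Z^0$ with $\varepsilon^2f$ added to $\kappa_C$. Averaging changes neither $q$ nor $\tilde q(p)$. So the derivative of $\Delta$ along $f$ is zero, a contradiction. ∎

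## 6 EXAMPLES

### 6.1 Every Cause Mismeasured

Consider the DAG $t\to m\to y$ with a confounder $t\leftarrow u\to y$. Let $u,t,m$ all be latent, and let every variable have three categories. Transforming $t$ makes $u,m$ densely connected. Transforming $u$ or $m$ does the same for $t,y$. So all three error matrices and $P(y\mid do(t))$ are generically identified by (C3).

Now replace $t\to m\to y$ by $t\to y$. No variable is restorable. The effect is generically unidentified as soon as any one of $u,t,y$ is latent.

### 6.2 Identification without Conditional Independence

Consider the "napkin" graph $w\to z\to t\to y$ with $w\leftrightarrow t$ and $w\leftrightarrow y$. It implies no conditional independence among its four variables. The pair $z,y$ is not densely connected, but it becomes so in $G^t$.

Let $t$ be the only latent variable, and let it be binary. Then $r_t=2$, so (C1) holds if $y$ has at least five categories. The sensitivity and specificity of the treatment record, and $P(y\mid do(t))$, are then generically identified. The information comes entirely from a Verma constraint.

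### 6.3 Some Condition on the Categories Is Needed

Take a complete DAG on $a<l_1<\dots<l_m<c$. Add $c\to d$, and add $l_i\leftrightarrow d$ for every $i$. Let $L=\{l_1,\dots,l_m\}$. The only nonempty sets outside $\mathcal A(G)$ are $\{a,d\}$ and $\{a,c,d\}$. Each $l_i$ has the witness $(\{a,d\},\{l_i,d\},\{c\})$, with pivot $c$.

By the dimension formula in Appendix A, $\mathcal N(G)$ has codimension $(k_a-1)k_c(k_d-1)$. If this is smaller than the number $r$ of unknown error probabilities, the error matrices cannot all be generically identified. This has two consequences.

- For binary $a$ and $d$, identification requires $k_c\ge r$, while Theorem 1 gives it for $k_c\ge r+3$. So the bound on the pivot in (C1) is sharp up to an additive constant of 3.
- For a common $k$, identification requires $k>|L|$, although the graph satisfies the parent condition in (C2). So the linear dependence on $|L|$ in (C2) cannot be improved.

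## 7 DISCUSSION

Under each of our three conditions, the programme of Ankan et al. (2023) has a complete nonparametric form. One tests each latent variable by transforming it, treats the restorable variables as observed, transforms the others, and applies do-calculus. If this procedure fails, the effect is unidentified at almost all parameter values. If it succeeds, the effect is generically identified without validation data, a second indicator or a second population.

The results have limits. They concern categorical variables and scaling indicators with independent errors. They are generic, so special parameter values may remain unidentified. They establish uniqueness but do not provide an efficient estimator. The constant in (C2) has not been optimized, and along a chain of latent variables (C1) can demand very many categories. We have not settled whether a large common number of categories suffices without the parent condition in (C2). With few categories, Section 6.3 shows that any exact criterion must also count constraints.

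## A Proofs of Lemmas 1 and 2

**Lemma 1.** A family of the form (2) has properties 1 and 3. If $h$ is a head of $S$, only a factor $\kappa_C$ with $h\in C$ can depend on $x_h$, and such a factor is centered in $h$. This gives property 2.

Conversely, given a factor system, solve (2) for $\kappa_S$ recursively over connected sets $S$. Property 2 shows that $\kappa_S\in\mathcal E_S$, and property 3 gives (2) for disconnected sets.

For the last assertion, note that $\mathcal E_C$ has a basis of products $\prod_{u\in C}\varphi_u(x_u,x_{\mathrm{pa}(u)})$ with $E_u\varphi_u=0$. To obtain one, start with a product of univariate functions. Assign the factor of each non-head to a child in $C$. For a non-head inside $C$, first split off a centered, nowhere vanishing factor and keep it at that node.

Index all these basis elements by $j$, with sets $C_j$ and factors $\varphi_{j,u}$. Choose a bi-directed spanning tree of each $C_j$. For each of its arrows $e$, store an independent uniform sign $\sigma_{j,e}$ in the hidden variable of $e$. Give $u$ the conditional distribution
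$$\pi_u\Big(1+\sum_{j:\,u\in C_j}\varepsilon_{j,u}\,\varphi_{j,u}\prod_{e\ni u}\sigma_{j,e}\Big).$$
Expand the product over $u\in S$ and average over the signs. A term survives only if each $j$ is selected by all of $C_j$ or by none of it. We obtain (2), with coefficient $\prod_u\varepsilon_{j,u}$ on basis element $j$. All small coefficients arise from small $\varepsilon$. ∎

**Lemma 2.** By (2), $\vartheta_C$ equals $\kappa_C$ plus a polynomial in the $\kappa_{C'}$ with $C'\subsetneq C$. So $\vartheta$ is a polynomial coordinate system.

For intrinsic $R$, the difference $Z_R-\vartheta_R$ is a signed sum of functions $Z_{R\setminus J}$ with $\emptyset\ne J\subseteq H(R)$. For disconnected reachable $R$, the function $Z_R$ is a product over districts. By induction, $Z_V$ is a polynomial in the intrinsic coordinates. The recursion (1) gives the rational inverse, and the resulting identities extend to all positive points of $\mathcal N(G)$ by density.

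So this parameterization is an immersion at $0$. By (2), the image of its differential there is $\pi\sum_C\mathcal E_C$. The space $\mathcal E_C$ is the direct sum, over $A\in I(C)$, of the functions of $x_A$ centered in every variable. Hence
$$\dim\mathcal N(G)=\sum_{A\in\mathcal A(G)}\prod_{u\in A}(k_u-1).$$
Adding arrows can only enlarge $\mathcal A(G)$ and the irreducible variety $\mathcal N(G)$. The last assertion follows. ∎

## B Proof of Lemma 4

The implications (a)⇒(b) and (d)⇒(c) are immediate. We prove (b)⇒(c), (c)⇒(a) and (c)⇒(d).

### B.1 Two Districts Suffice

Suppose $l$ has no witness. We show that $I(U)\subseteq\mathcal A(G)$ whenever every district $C$ of a nonempty set $U$ has $l\in C^+$. Every $G^l$-connected set is either $G$-connected or of this kind, so this proves (b)⇒(c).

Use induction on the number of districts. One district is trivial, and two is the hypothesis. Otherwise, let $C_1,C_2$ be two districts, let $U_0$ be the rest of $U$, and let $A\in I(U)$. The set
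$$A'=(A\cup U_0^+)\cap(C_1\cup C_2)^+$$
contains $l$ and belongs to $I(C_1\cup C_2)$. So $A'\in I(C)$ for some connected $C$, which contains $\max(C_1\cup C_2)$.

If $C$ meets $U_0$, then $U\cup C$ has fewer districts than $U$, and $A\in I(U\cup C)$.

If not, consider $C\cup U_0$, which also has fewer districts. A head of $C$ outside $A$ lies in $\mathrm{pa}(U_0)$. A member of $U_0$ with a child in $C_1\cup C_2$ lies in $A'\setminus C\subseteq\mathrm{pa}(C)$. So $A\in I(C\cup U_0)$. In both cases the induction hypothesis applies.

### B.2 Adding One Arrow

Let $G'$ be $G$ with one more arrow $u\leftrightarrow v$, where $u<v$. Call a set in $\mathcal A(G')$ *old* if it lies in $\mathcal A(G)$, and *new* otherwise. Write $\langle t\rangle'$ for $\langle t\rangle$ computed in $G'$. Call $t$ a *hub* if $u,v\in\langle t\rangle'$. Call $z$ and $t$ *linked* if some $G$-connected set contains both and has its heads in $\{z,t\}$.

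**Claim.** *Suppose there is a new set, and let $d$ be the least maximum of a new set. Then there are a new pair $\{a,d\}\in I(U)$, with $U$ connected in $G'$, and a node $t\in U$ such that: (i) $t=v$, or $t$ is a hub with $t<d$; and (ii) $t\in\{a,d\}\cup\mathrm{pa}(\langle d\rangle)$.*

Fix a new set $A$ with maximum $d$, and let $W$ be the largest $G'$-connected set with $A\in I(W)$. It contains $u$ and $v$, and it contains $\langle t\rangle'$ for every $t\in W$. We make three observations.

*(O1) If $\{u,v\}$ is old, then $v$ is a hub.* The nodes $u,v$ are not linked, since the union of a linking set with $W$ would show that $A$ is old. So $u\in\mathrm{pa}(\langle v\rangle)$, and hence $u\in\langle v\rangle'$.

*(O2) Let $t$ be a hub, let $B=\langle t\rangle'$, and let $z\notin B$ have a spouse in $B$. Then $\{z,t\}\in I(B\cup z)$. If this pair is old but not linked, then $t\in\mathrm{pa}(\langle z\rangle)$, and $z>t$ is a hub with $B\subseteq\langle z\rangle'$.* The only other way for the pair to be old is $z\in\mathrm{pa}(\langle t\rangle)$, which would put $z$ in $B$.

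*(O3) Let $t\in W$ be a hub and let $B=\langle t\rangle'$. Then some pair $\{z,t\}$ with $z\in B^+$ is new, or some $z\in W\setminus B$ with a spouse in $B$ is not linked to $t$.*

To prove (O3), suppose otherwise. For each $z\in W\setminus B$ with a spouse in $B$, choose a linking set $C_z$. For each $z\in(A\cap B)\cup(B^+\setminus B)\cup\{t\}$, choose a $G$-connected $C_z$ with $\{z,t\}\in I(C_z)$. These two kinds of $z$ are distinct, by the maximality of $B$. All the chosen sets contain $t$. If $z\in B^+\setminus B$, then $z\in\mathrm{pa}(C_z)$. Otherwise $z\in C_z$, and $B\cup C_z$ would be a larger $G'$-connected set with the single head $t$.

Let $C$ be the union of $W\setminus B$ and all the sets $C_z$. It is $G$-connected, because the new arrow lies inside $B$ and every district of $W\setminus B$ has a spouse in $B$. Also $A\subseteq C^+$. A head of $C$ outside $A$ would lie in $\{t\}\cup(W\setminus B)$ and have a child in $W$. If that child is outside $B$, it belongs to $C$. If it is in $B$, the supposed head $z$ lies in $B^+\setminus B$ and has a child in $C_z$. Both are impossible, so $A\in I(C)$ is old. This contradiction proves (O3).

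By (O2) and (O3), if $d$ is a hub, there is a new pair $\{a,d\}\in I(U)$ with $U\supseteq\langle d\rangle'$.

We now prove the claim. If $\{u,v\}$ is new, then $v=d$, and we take $U=\{u,v\}$ and $t=v$. Otherwise $v$ is a hub by (O1). If $v=d$, take $t=v$ and the pair just found.

If $v<d$, let $t$ be the largest hub in $W\setminus d$. All pairs in $\mathcal A(G')$ with maximum below $d$ are old. By (O2), (O3) and the choice of $t$, the node $d$ has a spouse in $\langle t\rangle'$ and is not linked to $t$. If $\{t,d\}$ is new, take $a=t$. Otherwise (O2) shows that $t\in\mathrm{pa}(\langle d\rangle)$ and that $d$ is a hub with $t\in\langle d\rangle'$. This proves the claim.

### B.3 Pairs and Pivots

If $l$ has a witness, then a single arrow $u\leftrightarrow v$ of $G^l$ creates a new set. The claim gives a new pair, which proves (c)⇒(a).

For (c)⇒(d), suppose first that some witness has a child of $l$ in $C_2$. That child is a pivot.

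Suppose now that no witness does. The pair $\{a,d\}$ from the claim, with the two $G$-districts of $U$, is a witness. So $u=l\in C_2$, and $v$ is a child of $l$. We show that $t$ is a pivot. It only remains to check that adding $l\to t$ preserves $\mathcal A(G)$ when $t<d$ is a hub.

Suppose this arrow creates a set $A'\notin\mathcal A(G)$. Then some connected $C\ni t$ satisfies $H(C)\setminus l\subseteq A'\subseteq C^+\cup l$, with heads and parents taken in $G$. The pair $\{l,t\}$ is old because $t<d$, say $\{l,t\}\in I(C_l)$. If $l\in A'$, then $A'\in I(C\cup C_l)\subseteq\mathcal A(G)$, which is false. So $l\notin A'$, and then $l\in H(C)$ because $A'\notin I(C)$.

It follows that $A'\in I(C\cup\langle t\rangle')$. This gives a witness whose first district contains $C$, and hence $l$. Its second district contains the child $v$, contrary to our assumption. ∎

## C Proof of Lemma 5

### C.1 A Constraint That Uses Two Slices

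Fix a witness $(A,C_1,C_2)$ with pivot $c$, and run the reduction for $A$. It ends in a set $S$, and some $a\in A$ lies outside $S^+$.

While $C_1\cup C_2$ is intact, no member of $(C_1\cup C_2)^+$ is summed. The first step that removes part of this union is therefore a split, which keeps $C_1$ and drops $C_2$. So no member of $C_2$ is ever summed. The same holds for $A$, and for $\mathrm{pa}(\langle d\rangle)$ because $\langle d\rangle$ survives. In particular, $c$ is never summed.

Apply (1) along the reduction, and let $z$ be the final function $m_d$. Put $\nabla_uf=f-f|_{x_u=1}$, and let $\Phi$ be the restriction of $\nabla_a\nabla_dz$ to $x_c\in\{1,2\}$. It has three properties.

- The recursion is pointwise in $x_c$. So $\Phi$ is a rational function of $p_{<c}$ and two slices.
- On positive points of $\mathcal N(G)$ we have $z=Z_S$, which is free of $x_a$. So $\Phi$ vanishes on $\mathcal Y_2$ wherever it is defined.
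- The function $z$ is linear in the initial $m_d$, with coefficients determined by the initial $m_u$ for $u<d$. If these are $1+O(s)$, the linear map is $\bar E+O(s)$, where $\bar E$ averages over all summed variables.

Choose $\pi_u(1)=1/2$ for $u\ne l$, and define $\chi_u$ as in Section 5. Choose $\pi_l(1)=1/3$, and put $\varphi=\mathbf 1\{x_l=1\}-1/3$.

Let $Q=(H(C_1)\cup H(C_2))\setminus(A\cup l)$, which is contained in $C_1^+\cap C_2^+$. Assign each $u\in A\setminus l$ to an index $i$ with $u\in C_i^+$, choosing $u\in C_i$ when possible. Let $A_i$ consist of $Q$ and the nodes assigned to $i$. Then $\chi_{A_1}\chi_{A_2}=\chi_{A\setminus l}$. Moreover, $\chi_{A_i}$ times any centered function of $x_l$ lies in $\mathcal E_{C_i}$.

All our test points have the form
$$p=\pi(1+sf_1)(1+sf_2),\qquad f_i\in\mathcal E_{C_i},$$
with $s$ small. They lie in $\mathcal N(G)$ by (2).

### C.2 Parts (a) and (b)

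Take $f_i=\varphi\chi_{A_i}$, and let $K$ be the stochastic matrix that acts on $p/\pi$ as $(1+E_l)/2$. Then
$$Kp/\pi=(1+\tfrac s2f_1)(1+\tfrac s2f_2)+s^2\psi\chi_{A\setminus l},\qquad \psi=\tfrac14\varphi^2+\tfrac12E_l\varphi^2.$$
The first term corresponds to a point of $\mathcal N(G)$, and the second is centered in $d$. Thus
$$\Phi(Kp)=s^2\nabla_a\nabla_d\bar E(\psi\chi_{A\setminus l})+O(s^3).$$
This is nonzero, since $\psi>0$ and $\psi(1)\ne\psi(2)$. Part (a) follows.

Suppose (b) fails. By symmetry, $B_t$ then vanishes identically. So $\mathcal Y_2$ is invariant under all matrices acting on $x_l$ in either slice, with $p_{<c}$ held fixed. We derive a contradiction in two cases.

*Case $\max C_2\ge c$.* The test point above has $p_{<c}=\pi_{<c}$, which $K$ fixes. Applying $K$ to the slices alone therefore gives the data of $Kp$, where $\Phi\neq0$.

*Case $\max C_2<c$.* Then $c\in C_1$ and $l\in C_2$. Take $f_1=\chi_{A_1}$ and $f_2=\varphi\chi_{A_2}$, and apply $E_l$ to the slices of $p/\pi$ alone. They become $1+sf_1$, while the margin remains $1+sf_2$.

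The ratios $m_u/m_{u-1}$ are now $1+sf_2$ at $u=\max C_2$, its reciprocal at $u=c$, and $1+sf_1$ at $u=d$. The last two are multiplied if $c=d$, and all other ratios are one. So after the split that drops $C_2$, we have
$$m_d=\frac{1+sf_1}{1+sf_2}.$$

This is unchanged until a member of $C_1$ is summed. The first such member lies in $Q$, so summing it removes the term $sf_1$. If no member of $C_1$ is summed, then $a\notin C_1^+$, and $\nabla_a$ removes that term. Terms free of $x_d$ are removed by $\nabla_d$. In either case,
$$\Phi=-s^2\nabla_a\nabla_d(\varphi\chi_{A\setminus l})+O(s^3)\neq0.$$
This proves (b).

### C.3 Part (c)

Consider the linear map that sends $M$ to the derivative of $\Phi$ when $M$ acts on both slices. At a generic point, its rank is at most twice that of $B_t$. It suffices to find a point where this rank is at least $b^2$, where $b=\lfloor k/4\rfloor\ge k/5$.

Choose centered functions $\alpha_1,\dots,\alpha_b,\beta_1,\dots,\beta_b$ of $x_l$ with disjoint two-point supports. For any other variable, let $\gamma_1,\dots,\gamma_b$ be linearly independent centered functions. Let $M^{ij}$ act on $p/\pi$ by sending $\alpha_i$ to $\beta_j$ and killing the constants, the other $\alpha$'s and all the $\beta$'s.

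*Case 1: $c\ne d$, or $c=d$ and $a\in A_1$.* Put $u=d$ in the first situation and $u=a$ in the second. Take
$$f_1=\sum_i\alpha_i\,\gamma_i(x_u)\,\chi_{A_1\setminus u}.$$
If $l$ is not summed, take $f_2=\sum_j\beta_j\chi_{A_2}$.

If $l$ is summed, then $c\in C_2$ is a child of $l$. By (C2), $c$ has a parent $w$ without spouses. This node lies outside $C_1\cup C_2$, and it is dropped by a split no later than $C_2$ is. So $w$ is never summed, and $w\ne l$. Adjoin $w$ to $A$, assign it to $A_2$, and take $f_2=\sum_j\beta_j\gamma_j(x_w)\chi_{A_2\setminus w}$.

In both situations $f_1f_2=0$. Hence $M^{ij}$ produces the perturbation $sf'$, where $f'=\beta_j\gamma_i(x_u)\chi_{A_1\setminus u}\in\mathcal E_{C_1}$. The perturbation $f'(1+sf_2)$ is tangent to the model, by (2). So the derivative of $\Phi$ is
$$-s^2\nabla_a\nabla_d\bar E(f'f_2)+O(s^3).$$
Up to a common product of $\chi$'s, the function $f'f_2$ is $\beta_j^2\gamma_i(x_u)$ if $l$ is not summed, and $\beta_j^2\gamma_i(x_u)\gamma_j(x_w)$ if it is. The leading terms are linearly independent. Here we use that $c\notin\{l,u,w\}$ and that the $\beta_j^2$ are independent modulo constants.

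*Case 2: $c=d$ and $a\notin A_1$.* Then $l\in C_2\cap\mathrm{pa}(d)$, so $l$ is not summed, $a\ne l$, and $a\in A_2$. Take $f_1=\chi_{A_1}$ and $f_2=\sum_i\alpha_i\gamma_i(x_a)\chi_{A_2\setminus a}$. The perturbation changes no $m_u$ with $u<d$. So the derivative of $\Phi$ is
$$s^2\nabla_a\nabla_d\big(\beta_j\gamma_i(x_a)\chi_{A\setminus\{a,l\}}\big)+O(s^3).$$
These leading terms are again linearly independent. ∎

## D Proof of Theorem 1(b) under (C3)

**A separator containing $l$.** In a DAG, a witness has $C_1=\{d\}$ and $C_2=\{v\}$, where $l\to d$, and $v$ is $l$ or a child of $l$. If $v\notin\mathrm{pa}(d)$, put $a=v$. Otherwise $v$ has a parent $a\notin\mathrm{pa}(d)$.

Let $S\subseteq\mathrm{pa}(d)$ be a minimal set that d-separates $a$ from $d$. It contains $l$. Indeed, either $a\leftarrow l\to d$ or $a\to l\to d$ is a path, or both $a\to v\to d$ and $a\to v\leftarrow l\to d$ are paths.

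For a value $x$ of $S$, let $h(x)$ be the conditional distribution of $a$. Write $x^{u,j}$ for $x$ with coordinate $u$ set to $j$. We claim that generically,
$$h(x^{u,1}),\dots,h(x^{u,k})\ \text{ are linearly independent, for all }x\text{ and all }u\in S.\tag{8}$$

By minimality of $S$, the nodes $a$ and $u$ are d-connected given $S\setminus u$. As in the usual completeness proof for d-separation (Meek, 1995), choose a connecting path, together with directed paths from its colliders to $S\setminus u$ that are disjoint from one another and otherwise avoid it. Let each collider take value 1 exactly when its two parents on the path agree. Let every other node with a parent on these paths copy that parent, and make all remaining nodes independent and uniform. At $x_{S\setminus u}=(1,\dots,1)$, the joint table of $a$ and $u$ is then diagonal and invertible. Relabelling categories gives (8) for all values.

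Consider a second model with the same observed distribution, and let $g=\bigotimes_{u\in S}g_u$, with $g_u=I$ for observed $u$. That model also makes $a$ and $d$ independent given $S$. So every $S$-slice of $g\,p(x_a,x_S,x_d)$ has rank at most one. We show that every $g_u$ is a permutation matrix.

If $|S|=1$, this follows from (8), since the conditional distributions of $d$ are also generically linearly independent. Assume now that $|S|\ge2$.

**Finitely many candidates.** Let $P=p(x_a,x_S)$. Let $\mathcal W$ be the closure of the set of pairs $(\tilde P,\tilde Pf)$, where $\tilde P$ is such a margin transformed by an invertible matrix on $a$, and $f$ is any function of $x_S$. This variety is irreducible. For $f_j=p(x_d=j\mid x_S)$ we have $g(P,Pf_j)\in\mathcal W$.

On $\mathcal W$, the two arrays have parallel slices at each $x$. Suppose that a tuple $\xi=(\xi_u)$ of matrices with zero column sums moves $(P,Pf)$ tangentially to $\mathcal W$. Linearizing the parallelism gives, for every $x$,
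$$\sum_{u,j}\xi_u(x_u,j)\,p(x^{u,j})\,\big(f(x^{u,j})-f(x)\big)\big(h(x^{u,j})-h(x)\big)=0.$$

Let $f$ be the indicator of the constant vectors, and let $x$ differ from $(j,\dots,j)$ only by $x_u=i$. If $|S|\ge3$, a single term remains, and (8) gives $\xi_u(i,j)=0$.

If $|S|=2$, two terms remain, with vectors $h(j,j)-h(i,j)$ and $h(i,i)-h(i,j)$. These are generically not parallel. Otherwise, relabelling the first coordinate would make $h(j',j)-h(i,j)$ parallel to them for a third category $j'$, contradicting (8). So $\xi=0$ in both cases.

It follows that the map $(g,w)\mapsto gw$, with $w\in\mathcal W$, is generically finite. Having a finite fiber is invariant under the matrices on $S$ and on $a$. So for generic $(P,f_1)$, only finitely many $g$ satisfy $g(P,Pf_1)\in\mathcal W$.

**Uniqueness.** For each candidate $g$, consider the linear space of functions $f$ such that every slice of $g(Pf)$ is a multiple of the corresponding slice of $gP$. For the $g$ of an actual second model, this space contains $f_2$. Since $k\ge3$, the function $f_2$ is generic given $(P,f_1)$. So that space contains all functions.

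Taking $f$ to be the indicator of a single value shows that $h$ is constant on the support of each row of $g$. By (8), each row of each $g_u$ has exactly one nonzero entry. Thus $g_l$ is a permutation matrix, and $K_l'=K_l$. ∎
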